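# A Short Proof for Optimal Adaptive Stochastic Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Stochastic Quantization (ASQ) asks for the $s$ values that minimize the error of rounding a given $d$-dimensional vector without bias. Ben Basat, Ben-Itzhak, Mitzenmacher, and Vargaftik showed that $O(s\cdot d)$ time and space suffice for a sorted input. Their proof combines a case analysis with three cited results.

We give a short, self-contained proof. It writes the rounding variance as a product of two hinge functions, which removes both the case analysis and the requirement that quantization values be chosen in order. For quantization on a grid, the same product also lets us replace recursive matrix searching with a single pass.

## 1 Introduction

Quantization reduces the cost of storing and sending the gradients, weights, and activations used in machine learning. Stochastic quantization rounds each entry at random while preserving its expectation. Its error depends on the available quantization values, so it pays to fit these values to the input.

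ZipML [2] finds the best values with a dynamic program that takes $O(s\cdot d^2)$ time. The QUIVER algorithm of Ben Basat et al. [1] makes the dependence on $d$ linear.

**Theorem 1.1** ([1]). *Given a sorted vector $X\in\mathbb R^d$ and an integer $s\ge2$, an optimal set of at most $s$ quantization values can be computed deterministically in $O(s\cdot d)$ time and space.*

In this paper, we derive the theorem from one observation. Writing $t_+=\max\{t,0\}$, the variance that two consecutive quantization values $a,b$ cause an entry $x$ is
$$(x-a)_+\,(b-x)_+ .$$
This product vanishes outside $(a,b)$, so we never need to track which entries belong to which interval. It also makes sense when $a>b$, so the dynamic program needs no ordering constraint. Finally, each factor involves only one endpoint, so the monotonicity needed for a fast search takes one line.

Sections 3 and 4 prove the theorem in full, without using any external result. Section 5 uses the same product to obtain the running time of the approximate algorithm of [1] with no matrix searching.

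Several ingredients are inherited. The dynamic programming approach is from [2], and the prefix sums are from [1]. The search in Section 4 is the SMAWK algorithm of Aggarwal et al. [3], whose proof we include. The contributions here are the unordered product formulation and the constant-time test of Section 5.

## 2 Background

### 2.1 Preliminaries

Let $X=\langle x_1,\ldots,x_d\rangle$ with $x_1\le\cdots\le x_d$. Entries may repeat, and $\sum_x$ counts them with multiplicity. We write $[d]=\{1,\ldots,d\}$.

A set $Q\subset\mathbb R$ is *feasible* if $|Q|\le s$, $\min Q\le x_1$, and $\max Q\ge x_d$. An entry $x$ is rounded without bias to either $a_x=\max\{q\in Q\mid q\le x\}$ or $b_x=\min\{q\in Q\mid q\ge x\}$. The ASQ problem is to find a feasible set that minimizes the sum of the resulting variances,
$$\mathit{MSE}(Q)=\sum_x (x-a_x)(b_x-x).$$
As in [1], arithmetic operations and comparisons take constant time. Division and the floor function are applied to real numbers only in Section 5.

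### 2.2 Existing ASQ methods

The proof in [1] starts from the result of [2] that some optimal set consists of input entries. It then establishes the quadrangle inequality for the interval costs, by proving a separate inequality on each of three ranges and regrouping the sums. Last, it cites [4] for total monotonicity and [3] for the search.

Wu [5] had earlier used matrix searching for biased quantization. White and Singal [6] point out this connection and apply further algorithms for Monge shortest paths to weighted ASQ. Chi and Lian [7] give an asymptotically faster algorithm for such paths, with SMAWK as a subroutine. These algorithms all need the quadrangle inequality as a hypothesis.

## 3 The Cost as a Product

For **all** real $a$ and $b$, define
$$c(a,b)=\sum_x (x-a)_+\,(b-x)_+ .$$
A *walk* is a sequence $q_1,\ldots,q_s$ in $[x_1,x_d]$ with $q_1=x_1$ and $q_s=x_d$. It may repeat values or move backward. Its *cost* is $\sum_{i=2}^s c(q_{i-1},q_i)$.

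**Lemma 3.1.** *Among the walks that use only input entries, take one of minimum cost. Its set of values is an optimal ASQ solution.*

*Proof.* The values of any walk form a feasible set whose MSE is at most the walk's cost. Indeed, an entry $x$ that the walk visits has no variance. For any other entry, some step has $q_{i-1}<x<q_i$, and this step pays at least $(x-a_x)(b_x-x)$ for $x$. For a nondecreasing walk, the only step that pays for $x$ goes from $a_x$ to $b_x$, so the cost equals the MSE.

Conversely, let $Q$ be feasible. Clipping its values to $[x_1,x_d]$ increases no variance. List the clipped values in increasing order, repeating the last as needed, to get a walk of cost at most $\mathit{MSE}(Q)$. As a function of a single $q_i$, the cost is affine between consecutive input entries, because every hinge is. We can therefore move each $q_i\notin X$, in turn, to one of the two entries around it without increasing the cost. ∎

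We need two facts about $C[k,j]=c(x_k,x_j)$, which is defined for all $k,j\in[d]$.

First, it can be evaluated in constant time. Following [1], compute $\beta_j=\sum_{i\le j}x_i$ and $\gamma_j=\sum_{i\le j}x_i^2$ for all $j$ in $O(d)$ time. Then $C[k,j]=0$ for $k\ge j$, and for $k<j$,
$$C[k,j]=\sum_{i=k+1}^j(x_i-x_k)(x_j-x_i)=(x_k+x_j)(\beta_j-\beta_k)-(j-k)x_kx_j-(\gamma_j-\gamma_k).\tag{1}$$

Second, for $k<\ell$,
$$C[k,j]-C[\ell,j]=\sum_x\underbrace{\big[(x-x_k)_+-(x-x_\ell)_+\big]}_{\ge0}\,(x_j-x)_+\quad\text{is nondecreasing in } j.\tag{2}$$

This is the quadrangle inequality on the whole square $[d]\times[d]$. It is an instance of the familiar fact that the outer product of two oppositely sorted vectors is a Monge matrix (see the survey [8]).

## 4 The Exact Algorithm

Let $D_i[j]$ be the minimum cost of a sequence of $i$ input entries that starts at $x_1$ and ends at $x_j$. Then
$$D_2[j]=C[1,j],\qquad D_i[j]=\min_{k\in[d]}\big(D_{i-1}[k]+C[k,j]\big)\quad (i\ge3).\tag{3}$$

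Fix $i$ and write $A[k,j]=D_{i-1}[k]+C[k,j]$. We say that $k$ *beats* $\ell$ at $j$ if $A[k,j]<A[\ell,j]$, with ties going to the smaller index. The index that beats all others at $j$ *wins* $j$. By (2), for $k<\ell$:

> $(\star)$ If $\ell$ beats $k$ at $j$, it does so at every $j'\ge j$. If $k$ beats $\ell$ at $j$, it does so at every $j'\le j$.

In particular, the winner of $j$ is nondecreasing in $j$.

Algorithm 1, which is SMAWK [3] written with a stride $h$, stores the winner of $j$ in $K[j]$. We use the conventions $K[0]=1$ and $K[j]=d$ for $j>d$.

**Algorithm 1:** Search$(L,h)$

```
1  if h > d: return
2  S ← empty stack
3  for ℓ in L, in increasing order:
4      while S is nonempty and ℓ beats top(S) at h·|S|: pop S
5      if h·(|S|+1) ≤ d: push ℓ onto S
6  Search(S, 2h)
7  for j = h, 3h, 5h, ... up to d:
8      K[j] ← the best index at j among k ∈ S with K[j−h] ≤ k ≤ K[j+h]
```

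**Lemma 4.1.** *Search$([d],1)$ finds all winners in $O(d)$ time and space.*

*Proof.* Call the multiples of $h$ in $[d]$ *targets*. We show, by downward induction on $h$, that Search$(L,h)$ finds the winners of all targets whenever $L$ contains them. For $h>d$ there are no targets.

Suppose that line 4 ends with $|S|=t$. Then $\ell$ wins none of the first $t$ targets: if $t>0$, a smaller index beats it at $th$, and $(\star)$ applies. If $\ell$ is not pushed, there are no other targets. If it is pushed and later popped, a larger index beats it at $(t+1)h$, and $(\star)$ excludes all the other targets. Hence the final stack contains the winner of every target. Line 6 finds the winners of the even multiples of $h$ by induction. Line 8 finds the rest, since winners are nondecreasing.

Each index is pushed and popped at most once per call, and $|S|\le d/h$. Each range in line 8 starts where the previous one ends, so lines 7–8 are a single sweep over $S$. A call thus takes $O(|L|+d/h)$ time and space outside its recursion. Every call has $|L|\le 2d/h$, and summing over $h=1,2,4,\ldots$ gives $O(d)$. ∎

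*Proof of Theorem 1.1.* Compute $\beta$, $\gamma$, and $D_2$. For $i=3,\ldots,s$, use (1) and Lemma 4.1 to obtain the winners $K_i$, and hence $D_i$, in $O(d)$ time and space. Set $j_s=d$, then $j_{i-1}=K_i[j_i]$ for $i=s,\ldots,3$, and $j_1=1$. By (3), $x_{j_1},\ldots,x_{j_s}$ is a cheapest walk through input entries. By Lemma 3.1, its set of values is optimal. ∎

## 5 The Approximate Algorithm

Approximate QUIVER [1] returns the best feasible subset of the grid
$$p_k=x_1+(k-1)\,\frac{x_d-x_1}{m},\qquad k\in[n],\quad n=m+1,$$
in $O(d+m\cdot s)$ time and space. We now match this bound without Algorithm 1. The input need not be sorted: $x_1$ and $x_d$ denote its minimum and maximum, which we may assume differ.

Redefine $C[k,j]=c(p_k,p_j)$. Bucketing the input gives, in $O(d+m)$ time, the count, sum, and sum of squares of the entries up to each $p_k$. These evaluate $C$ in constant time as in (1). Also, (2) and $(\star)$ hold with $p_k,p_\ell,p_j$ in place of $x_k,x_\ell,x_j$.

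Feasible subsets of the grid correspond to nondecreasing walks on it, whose cost equals their MSE. We therefore restrict (3) to $k\le j$, and the winner of $j$ is now the best index among $k\le j$. The product form yields a constant-time test on three indices.

**Lemma 5.1.** *Given $a<b<e$ in $[n]$, we can certify one of the following in constant time:*

1. *$b$ wins no $j\ge e$.*
2. *At every $j\ge e$ where $a$ beats $b$, also $b$ beats $e$.*

*Proof.* Let
$$u(j)=\frac{A[a,j]-A[b,j]}{p_b-p_a},\qquad v(j)=\frac{A[b,j]-A[e,j]}{p_e-p_b},\qquad g=u-v .$$
Then $b$ beats $a$ exactly when $u>0$, and $e$ beats $b$ exactly when $v>0$. By (2), $v$ is nondecreasing, and $g(j)$ is a constant plus $\sum_x\tau(x)(p_j-x)_+$, where
$$\tau(x)=\frac{(x-p_a)_+-(x-p_b)_+}{p_b-p_a}-\frac{(x-p_b)_+-(x-p_e)_+}{p_e-p_b}.$$
The function $\tau$ is a nonnegative tent supported on $[p_a,p_e]$. So for $j\ge e$, the function $g$ is nondecreasing and affine in $p_j$, and hence in $j$.

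Let $j^*$ be the least $j\ge e$ with $g(j)>0$. It equals $e$ if $g(e)>0$, does not exist if $g(n)\le0$, and otherwise is
$$j^*=e+1+\left\lfloor\frac{(n-e)\,g(e)}{g(e)-g(n)}\right\rfloor .$$

If $b$ wins some $j\ge e$, then $u(j)>0\ge v(j)$, so $j^*\le j$ exists and $v(j^*)\le0$. Thus statement 1 holds if $j^*$ does not exist or $v(j^*)>0$. Otherwise, $v(j)>0$ forces $j>j^*$, and so $u(j)>v(j)>0$. This is the contrapositive of statement 2. ∎

We use this test in the double-ended queue method of Hirschberg and Larmore [9] (see also [10]), where it takes the place of a binary search.

**Algorithm 2:** One pass over the grid

```
1  S ← empty double-ended queue
2  for j = 1 to n:
3      while S ends with two indices a, b and the test on (a, b, j)
             certifies statement 1: remove b
4      append j to S
5      while |S| ≥ 2 and the second index beats the first at j: remove the first
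6      K[j] ← the first index of S
```

**Lemma 5.2.** *Algorithm 2 finds all winners in $O(m)$ time and space.*

*Proof.* An index removed in round $j$ wins no $j'\ge j$, by statement 1 for line 3 and by $(\star)$ for line 5. So at line 6, the winner of $j$ is in $S$.

Three indices become consecutive in $S$ only at line 4, just after statement 2 was certified for them. After line 5, the first index beats the second at $j$, if there is a second. By statement 2, each index then beats its successor, so the first is the winner.

Every index is appended once and removed at most once, which gives the running time. ∎

Running Algorithm 2 for $i=3,\ldots,s$ and tracing back as before gives an optimal subset of the grid in $O(d+m\cdot s)$ time and space. If the entries lie on the grid, this subset is also an exact solution, by Lemma 3.1. For integer inputs of range $O(d)$, Theorem 1.1 therefore needs no matrix searching.

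## 6 Discussion

The following table compares the two proofs.

| Step | In [1] | Here |
|---|---|---|
| Restricting values to input entries | Cited from [2] | Hinges are piecewise affine (Lemma 3.1) |
| Quadrangle inequality | Three cases and a regrouping of sums | Identity (2) |
| Matrix entries with $k>j$ | Outside the range of the proved inequality | Covered by (2) |
| Total monotonicity | Cited from [4] | The sign of a monotone difference |
| Search, arbitrary input | Cited from [3] and outlined | The same algorithm, proved (Lemma 4.1) |
| Search, grid | SMAWK | One pass (Algorithm 2) |

**Limitations:** For arbitrary real inputs, we simplify the part of the proof that concerns quantization, but we keep the recursive search of [3]. Lemma 5.1 also applies when the $p_k$ are the distinct input values. However, finding $j^*$ then means locating a real number among these values, and doing so by binary search gives only $O(s\cdot d\log d)$ time. We make no claims about measured running times.

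**Weighted inputs:** If each entry has a weight $w_x\ge0$, multiply its term in $c(a,b)$ by $w_x$. The counts and prefix sums become weighted, and every argument above applies unchanged, with the same time and space bounds.
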